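\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}

\title{A Short Proof of a Safety Theorem for Euler-Lagrange Systems with Multiple Ball Obstacles and a Velocity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Liu, Wu, Liu and Jiang on cascade control of fully actuated Euler-Lagrange (EL) systems among ball obstacles and under a speed limit. The hypotheses are theirs: the standard inertia bounds and skew-symmetry property, a bounded velocity command with bounded derivative, a distance condition on the obstacles, and three inequalities between the safety margins. The theorem states that the outer-loop quadratic program (QP) can be tuned so that its solution is Lipschitz on a neighborhood of the safe set, and that a max-type function satisfies a barrier inequality when the inner-loop gain is large enough. We show feasibility with one explicit velocity. We obtain Lipschitz continuity from one application of Carath\'eodory's theorem for cones, with no sensitivity theory and no rank condition. The barrier inequality then follows from the definition of the generalized directional derivative. The same argument lowers the sufficient gain and covers the variant of the controller that ignores distant obstacles.
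\end{abstract}

\section{Introduction}

A robot that follows an operator or a planner must also stay clear of obstacles and respect its speed limit. A common remedy is to express these requirements through control barrier functions and to let a quadratic program (QP) correct the command as little as possible \cite{Ames,Xu}. For an Euler-Lagrange (EL) system, the correction can be made at the velocity level, with an inner loop tracking the corrected velocity \cite{Molnar}.

The inner loop can keep up only if its reference varies at a bounded rate, so the QP solution should be Lipschitz in the state. This can fail when several constraints have state-dependent normals; see \cite{Mestres}. One response is to replace the feasible set by a ball inside it \cite{Agrawal}. Another, known as feasible-set reshaping, is to replace it by a polyhedron with fixed normals \cite{WuRAL,WuTAC,WuCascade,WuCQ}. Liu, Wu, Liu and Jiang \cite{Liu} applied reshaping to EL systems with ball obstacles and a velocity bound. Under a distance condition on the obstacles and suitable margin and gain conditions, their main result \cite[Theorem~1]{Liu} gives a Lipschitz outer loop and a barrier inequality for the whole cascade.

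The only proof of that theorem known to us is the original one, which has three parts. Feasibility is established by choosing three auxiliary constants subject to five coupled conditions. Lipschitz continuity is drawn from Hager's theorem \cite{Hager}, with any $n$ normals taken to be linearly independent in the $n$-dimensional velocity space; this property is also assumed in \cite{WuCascade}. Finally, the tracking energy is split into three terms and treated with the sum and product rules for generalized gradients. The second part could instead be settled by quoting Yen's theorem on projections onto moving polyhedra \cite{Yen} (see also \cite{Canovas}), but that moves the work into the reference.

This paper shortens all three parts and quotes no sensitivity result. Feasibility reduces to one scalar inequality. For Lipschitz continuity, we compare two QP solutions directly. Their difference lies in a cone generated by signed active normals, and its inner product with each generator is at most the change in the constraint bounds. Carath\'eodory's theorem then finishes the estimate in one line. For the closed loop, we bound a single directional derivative by the mean value theorem.

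The controller, the max-type function, the idea of retreating from a nearby obstacle to prove feasibility, and the expansion of obstacle directions in a positive basis all come from \cite{Liu}. The Lipschitz property of polyhedral projections is not new either \cite{Yen}. Our derivation of it adapts a device from the theory of linear inequalities and linear programs, namely passing to linearly independent generators of a cone; see \cite{Hoffman,Cook,Mangasarian}. The contribution is the short and complete proof that results.

Section \ref{sec:problem} recalls the plant and the assumptions. Section \ref{sec:design} describes the controller and proves the theorem. Section \ref{sec:refined} deduces the second theorem of \cite{Liu}, and Section \ref{sec:conclusions} concludes. Since the controller is unchanged, we refer to \cite{Liu} for simulations and experiments.

\subsubsection*{Notations}

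We write $|\cdot|$ for the Euclidean norm, and $\mathcal{K}^e$ for the continuous, strictly increasing functions $\mathbb{R}\to\mathbb{R}$ that vanish at $0$. For a function $F$ that is Lipschitz near $x$, the generalized directional derivative and the generalized gradient \cite{Clarke} are
\begin{align}
F^\circ(x,f)=\limsup_{y\to x,\ \tau\downarrow0}\frac{F(y+\tau f)-F(y)}{\tau},\qquad
\partial F(x)=\{\delta:\delta^Tf\le F^\circ(x,f)\ \text{for all } f\}.\label{clarke}
\end{align}
We use three textbook facts \cite{Bertsekas,Rockafellar}.
\begin{enumerate}
\item[(F1)] The projection onto a nonempty closed convex set exists, is unique, and is $1$-Lipschitz in the projected point.
\item[(F2)] (Karush-Kuhn-Tucker conditions) If $v$ is the projection of $w$ onto $\{z:l_k^Tz\le b_k,\ k=1,\ldots,m\}$, then $w-v$ is a nonnegative combination of the $l_k$ with $l_k^Tv=b_k$.
\item[(F3)] (Carath\'eodory) A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subset of them.
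\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

The plant is the EL system
\begin{align}
M(q)\ddot q+C(q,\dot q)\dot q+N(q,\dot q)=u,\qquad q,u\in\mathbb{R}^n.\label{EL}
\end{align}
It should follow a velocity command $v_c(t)$ while maintaining
\begin{align}
h_i(q):=|q_{oi}-q|-d_{si}\ge0,\quad i=1,\ldots,N,\qquad |\dot q|\le\bar v.\label{safe}
\end{align}
Here $q_{oi}$ and $d_{si}>0$ are the center and the radius of the $i$-th obstacle. Put $\underline d_s=\min_id_{si}$ and $\bar d_s=\max_id_{si}$. The following assumptions are those of \cite{Liu}, where the smoothness of $M$ is left implicit.

\begin{assumption}\label{as:EL}
The matrix $M(q)$ is symmetric and continuously differentiable, and $\mu_{m1}I<M(q)<\mu_{m2}I$ for all $q$, with constants $\mu_{m1},\mu_{m2}>0$. With $\dot M=\sum_j(\partial M/\partial q_j)\dot q_j$, the matrix $\dot M-2C$ is skew-symmetric.
\end{assumption}

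\begin{assumption}\label{as:vc}
The command $v_c$ is bounded and differentiable, and $|\dot v_c|\le v_c^d$ for a constant $v_c^d>0$.
\end{assumption}

\begin{assumption}\label{as:dist}
There are $d_a,d_h\in(0,\underline d_s)$ and $d_b>0$ with the following property. At any $q$ with $\min_ih_i(q)\ge-d_h$, the inequalities $h_j(q)\le d_b/2$ and $h_k(q)\le d_b/2$ imply $|q_{oj}-q_{ok}|\le d_a$.
\end{assumption}

A margin $d_r>0$ is reserved for the velocity-tracking error. As in \cite[(24)--(26)]{Liu}, we require
\begin{align}
\sqrt2\,\underline d_s>d_a,\qquad \bar v>2d_r,\qquad
\frac{2\underline d_s^2-d_a^2}{2(\bar d_s+d_b/2)^2}>1-\frac{(\bar v-2d_r)^2}{2(\bar v-d_r)^2}.\label{margins}
\end{align}

\section{Analysis of the Cascade Controller}\label{sec:design}

We treat the outer loop in Subsection \ref{sec:outer} and the inner loop in Subsection \ref{sec:inner}, and combine them in Subsection \ref{sec:synthesis}.

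\subsection{QP-based Outer Loop}\label{sec:outer}

The design parameters are a constant $c_0\in(0,1)$, a Lipschitz function $\alpha_c\in\mathcal{K}^e$ with Lipschitz inverse, and a Lipschitz function $\phi:[-1,1]\to\mathbb{R}_+$. Define the positive quantities
\begin{gather*}
c^*=\frac{(2\bar d_s+d_b)^2-4\underline d_s^2+2d_a^2}{2(2\bar d_s+d_b)^2},\qquad
\rho=\frac{d_r}{\bar v-d_r},\qquad \gamma=\sqrt{c^*+\rho}-\sqrt{c^*},\\
\bar K=c_0(\bar v-d_r),\qquad K(p)=\frac{d_r-c_0\alpha_c(-p)}{\gamma}\quad(0\le p\le d_h),\qquad K_0=K(d_h).
\end{gather*}
We call $(c_0,\alpha_c,\phi)$ \emph{admissible} if it satisfies \cite[(27)--(30)]{Liu}, which in this notation read
\begin{align}
&c_0>\gamma+2\sqrt{c^*},\label{b1}\\
&\bar K\ge c_0\alpha_c(d_b/2)-d_r>K_0,\label{b2}\\
&\phi(s)>\max_{p\in[0,d_h]}\ \max_{K\in\{\bar K,K(p)\}}\left\{\alpha_c^{-1}\left(\frac{K(c_0-\gamma-s)+d_r}{c_0}\right)+p\right\},\quad s\in[-1,c_0),\label{b3}\\
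&\phi(s)=0,\quad s\in[c_0,1].\label{b4}
\end{align}

Unit vectors $l_1,\ldots,l_m$ form a \emph{positive basis with constant $c_0$} if every unit vector $l$ is a nonnegative combination of those $l_k$ with $l_k^Tl\ge c_0$. Given such a basis, set
\begin{align*}
l_{oi}(q)=\frac{q_{oi}-q}{|q_{oi}-q|},\qquad r(q,l_k)=\min_{i=1,\ldots,N}\left\{h_i(q)+\phi(l_{oi}^T(q)l_k)\right\}.
\end{align*}
The outer loop produces the velocity reference
\begin{align}
v^*=\varphi(q,v_c)=\argmin_{v\in\mathbb{R}^n}|v-v_c|^2\quad\text{s.t.}\quad l_k^Tv\le b_k(q),\quad k=1,\ldots,m,\label{QP}
\end{align}
where
\begin{align*}
b_k(q)=\min\{c_0\alpha_c(r(q,l_k))-d_r,\ B\}.
\end{align*}
The controller in \cite[Theorem~1]{Liu} has $B=\bar K$. We allow any $B\in[K_0,\bar K]$, which costs nothing and is used in Section \ref{sec:refined}.

\begin{proposition}\label{prop:outer}
Let Assumption \ref{as:dist} and \eqref{margins} hold. Then an admissible triple exists, with $\phi$ nonincreasing. For every admissible triple, one can choose $\Delta_h$ with
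\begin{align}
0<\Delta_h\le\min\left\{d_h,\ \underline d_s-\frac{d_a}{c_0-\gamma}\right\}.\label{Delta}
\end{align}
For any such $\Delta_h$, any positive basis with constant $c_0$ and any $B\in[K_0,\bar K]$, the following hold for all $v_c\in\mathbb{R}^n$ and all $q$ in $Q=\{q:\min_ih_i(q)\ge-\Delta_h\}$:
\begin{enumerate}
\item[(a)] the QP \eqref{QP} has exactly one solution;
\item[(b)] with $\alpha_p=\max\{\alpha_c,c_0\alpha_c\}$, this solution satisfies
\begin{align}
l_{oi}^T(q)v^*\le\alpha_p(h_i(q))-d_r,\quad i=1,\ldots,N,\qquad |v^*|\le\bar v-d_r;\label{outer}
\end{align}
\item[(c)] there is an $L>0$ such that, for all $q_1,q_2\in Q$ and $v_{c1},v_{c2}\in\mathbb{R}^n$,
\begin{align}
|\varphi(q_1,v_{c1})-\varphi(q_2,v_{c2})|\le L(|q_1-q_2|+|v_{c1}-v_{c2}|).\label{Lip}
\end{align}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Since $4c^*=2-(2\underline d_s^2-d_a^2)/(\bar d_s+d_b/2)^2$ and $\bar d_s+d_b/2>\underline d_s$, conditions \eqref{margins} give
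\begin{align}
d_a/\underline d_s<2\sqrt{c^*}<1-\rho.\label{cstar}
\end{align}
The left inequality and \eqref{b1} show that the upper bound in \eqref{Delta} is positive for every admissible triple.

To construct such a triple, note that the right inequality gives
\[
\gamma+2\sqrt{c^*}=\sqrt{c^*}+\sqrt{c^*+\rho}<\tfrac{1-\rho}{2}+\tfrac{1+\rho}{2}=1,
\]
so some $c_0<1$ satisfies \eqref{b1}. As $\gamma(\gamma+2\sqrt{c^*})=\rho$, condition \eqref{b1} says that $d_r/\gamma<\bar K$. Take $\alpha_c$ linear on each half-line, with $c_0\alpha_c(d_b/2)-d_r=\bar K$ and with a slope on $(-\infty,0]$ so small that $K_0<\bar K$. Then \eqref{b2} holds. In \eqref{b3} we have $K(p)\le K\le\bar K$, so the argument of $\alpha_c^{-1}$ is at most $\alpha_c(-p)+(\bar v-d_r)(c_0-s)$. If $\ell$ is a Lipschitz constant of $\alpha_c^{-1}$, the right-hand side of \eqref{b3} is therefore at most $\ell(\bar v-d_r)(c_0-s)$. Thus $\phi(s)=\ell\bar v\max\{c_0-s,0\}$ satisfies \eqref{b3} and \eqref{b4}.

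From now on the admissible triple is arbitrary. Put $R=\underline d_s-\Delta_h$, so that $|q_{oi}-q|\ge R\ge d_a/(c_0-\gamma)$ on $Q$. We twice use
\begin{align}
\left|\frac{y}{|y|}-\frac{z}{|z|}\right|^2=\frac{2|y||z|-2y^Tz}{|y||z|}\le\frac{|y-z|^2}{R^2}\qquad\text{for }|y|,|z|\ge R.\label{unit}
\end{align}

{\bfseries (a) Feasibility}

For all $s\in[-1,1]$,
\begin{align}
K_0(c_0-\gamma-s)\le c_0\alpha_c(\phi(s)-d_h)-d_r.\label{key}
\end{align}
For $s<c_0$ this follows from \eqref{b3} with $p=d_h$ and $K=K_0$. For $s\ge c_0$ it holds because the right-hand side equals $-\gamma K_0$.

Let $j$ minimize $h_j(q)$. We claim that $v=-K_0l_{oj}$ is feasible. Fix $k$ and $i$, and put $s=l_{oi}^Tl_k$. Since $l_k^Tv\le K_0\le B$, it suffices to show
\begin{align}
l_k^Tv\le c_0\alpha_c(h_i+\phi(s))-d_r.\label{goal}
\end{align}
If $h_i>d_b/2$, the right-hand side exceeds $K_0$ by \eqref{b2}. Otherwise $h_j\le h_i\le d_b/2$, and Assumption \ref{as:dist} and \eqref{unit} give $|l_{oi}-l_{oj}|\le d_a/R\le c_0-\gamma$. Hence $l_k^Tv\le K_0(c_0-\gamma-s)$, and \eqref{goal} follows from \eqref{key} and $h_i\ge-d_h$. The QP is thus feasible, and (F1) gives (a).

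{\bfseries (b) Position and Velocity Constraints}

Let $l$ be a unit vector, and suppose that $l_k^Tv^*\le\beta$ whenever $l_k^Tl\ge c_0$. Write $l=\sum\xi_kl_k$ over these $k$, with $\xi_k\ge0$. Taking the inner product with $l$ gives $1\le\sum\xi_k\le1/c_0$, and so
\[
l^Tv^*\le\max\{\beta,\beta/c_0\}.
\]
For $l=l_{oi}$, condition \eqref{b4} lets us take $\beta=c_0\alpha_c(h_i)-d_r$. For $v^*\ne0$ and $l=v^*/|v^*|$, we take $\beta=\bar K$. These choices give the two bounds in \eqref{outer}.

{\bfseries (c) Lipschitz Continuity}

{\em (c.1) Moving the Facets}

The basis has finitely many linearly independent subfamilies. Hence there is a constant $\kappa$ such that $\sum|\xi_k|\le\kappa|\sum\xi_kl_k|$ for each of them and all real coefficients $\xi_k$.

Let $v=\varphi(q_1,v_c)$, $v'=\varphi(q_2,v_c)$ and $\varepsilon=\max_k|b_k(q_1)-b_k(q_2)|$. Consider the signed active normals
\[
\mathcal{G}=\{l_k:l_k^Tv=b_k(q_1)\}\ \cup\ \{-l_k:l_k^Tv'=b_k(q_2)\}.
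\]
Since $l_k^Tv'\le b_k(q_2)$ and $l_k^Tv\le b_k(q_1)$ for all $k$, every $g\in\mathcal{G}$ satisfies $g^T(v'-v)\le\varepsilon$. By (F2), the vector $v'-v=(v_c-v)-(v_c-v')$ is a nonnegative combination of $\mathcal{G}$. By (F3), we can write $v'-v=\sum\xi_gg$ with $\xi_g\ge0$ and linearly independent $g\in\mathcal{G}$. Therefore
\[
|v'-v|^2=\sum\xi_g\,g^T(v'-v)\le\varepsilon\sum\xi_g\le\kappa\varepsilon|v'-v|,
\]
that is, $|v'-v|\le\kappa\varepsilon$.

{\em (c.2) Moving the State and the Command}

On $Q$, each $h_i$ is $1$-Lipschitz, and each $l_{oi}$ is $(1/R)$-Lipschitz by \eqref{unit}. Taking minima preserves a common Lipschitz constant. Thus $\varepsilon\le c_0L_\alpha(1+L_\phi/R)|q_1-q_2|$, where $L_\alpha$ and $L_\phi$ are Lipschitz constants of $\alpha_c$ and $\phi$. By (F1), $\varphi$ is $1$-Lipschitz in $v_c$. So \eqref{Lip} holds with $L=\max\{1,\kappa c_0L_\alpha(1+L_\phi/R)\}$.
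\end{IEEEproof}

\begin{remark}
A positive basis exists for every $c_0\in(0,1)$. Take the directions of the nonzero points $z\in\mathbb{Z}^n$ with $|z|\le T+\sqrt n$. For a unit vector $l$, the point $Tl$ is a convex combination of the vertices of a unit lattice cube. These vertices span $\mathbb{R}^n$ and lie within $\sqrt n$ of $Tl$. For large $T$, uniformly in $l$, they satisfy $l^Tz/|z|\ge c_0$.
\end{remark}

\subsection{Velocity-Tracking Inner Loop}\label{sec:inner}

With the tracking error $\tilde v=\dot q-v^*$, the inner loop of \cite{Liu} is
\begin{align}
u=N(q,\dot q)+C(q,\dot q)v^*-k_D\tilde v,\qquad\text{so that}\qquad M\ddot q=-C\tilde v-k_D\tilde v.\label{inner}
\end{align}
Write $x=[q;\dot q;v_c]$ and $f=[\dot q;\ddot q;\dot v_c]$, where $\ddot q$ is given by \eqref{inner} and $|\dot v_c|\le v_c^d$. The tracking energy is
\[
V(x)=\tfrac12\tilde v^TM(q)\tilde v.
\]
For $k_D>\lambda>0$, define
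\begin{align}
\nu=v_c^d+\bar v-d_r,\qquad a=\frac{2(k_D-\lambda)}{\mu_{m2}},\qquad \theta=\frac{\mu_{m1}\lambda\nu d_r}{2(k_D-\lambda)}.\label{theta}
\end{align}

\begin{proposition}\label{prop:inner}
In the setting of Proposition \ref{prop:outer}, let Assumptions \ref{as:EL} and \ref{as:vc} hold, let $L>0$ satisfy \eqref{Lip}, and let $k_D>\lambda\ge L\mu_{m2}^2/\mu_{m1}$. If $q$ is an interior point of $Q$ and $|\tilde v|\le d_r$, then
\begin{align}
V^\circ(x,f)\le-a(V(x)-\theta).\label{Vdot}
\end{align}
\end{proposition}

\begin{IEEEproof}
We have $V(x)=G(q,\dot q,\varphi(q,v_c))$ with the continuously differentiable function $G(q,w,v)=\frac12(w-v)^TM(q)(w-v)$. In passing from a point $y$ near $x$ to $y+\tau f$, the argument of $G$ changes by $\tau[\dot q;\ddot q;\omega]$, where $\omega$ is a difference quotient of $\varphi$. By \eqref{Lip} and \eqref{outer},
\[
|\omega|\le L(|\dot q|+|\dot v_c|)\le L(|\tilde v|+\nu).
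\]
As $y\to x$ and $\tau\downarrow0$, the mean value theorem, \eqref{inner} and skew-symmetry give
\[
\frac{V(y+\tau f)-V(y)}{\tau}=\tfrac12\tilde v^T\dot M\tilde v+\tilde v^TM(\ddot q-\omega)+o(1)=-k_D|\tilde v|^2-\tilde v^TM\omega+o(1).
\]
Using $\mu_{m2}L\le(\mu_{m1}/\mu_{m2})\lambda\le\lambda$ and $|\tilde v|\le d_r$, we obtain
\begin{align*}
V^\circ(x,f)&\le-k_D|\tilde v|^2+\mu_{m2}L|\tilde v|(|\tilde v|+\nu)\\
&\le-(k_D-\lambda)|\tilde v|^2+\frac{\mu_{m1}}{\mu_{m2}}\lambda\nu d_r
=-a\left(\tfrac12\mu_{m2}|\tilde v|^2-\theta\right).
\end{align*}
Since $V\le\frac12\mu_{m2}|\tilde v|^2$, this proves \eqref{Vdot}.
\end{IEEEproof}

\subsection{Synthesis of the Two Loops}\label{sec:synthesis}

Define
\begin{align}
W=\max\{W_1,\ldots,W_{N+1}\},\qquad W_i=-h_i\quad(i\le N),\qquad W_{N+1}=V-\theta.\label{W}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:EL}--\ref{as:dist} and \eqref{margins} hold, and consider the system \eqref{EL} under the controller \eqref{QP}, \eqref{inner}.
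\begin{itemize}
\item An admissible triple $(c_0,\alpha_c,\phi)$ exists. For every admissible triple, every positive basis with constant $c_0$ and every $B\in[K_0,\bar K]$, there are $\Delta_h>0$ and $L>0$ such that $\varphi$ is well defined on $Q\times\mathbb{R}^n$ and satisfies \eqref{Lip}.
\item Take any $\Delta_h$ satisfying \eqref{Delta}, any $L>0$ satisfying \eqref{Lip}, and
\begin{align}
\lambda\ge\frac{L\mu_{m2}^2}{\mu_{m1}},\qquad k_D>\frac{\lambda(v_c^d+\bar v)}{d_r}.\label{gain}
\end{align}
Then there are a Lipschitz function $\alpha_w\in\mathcal{K}^e$ and a constant $d_w>0$ such that, for all $q,\dot q,v_c\in\mathbb{R}^n$,
\begin{align}
W(x)\le d_w\quad\Rightarrow\quad\delta^T[\dot q;\ddot q;\dot v_c]\le-\alpha_w(W(x))\quad\text{for all }\delta\in\partial W(x).\label{barrier}
\end{align}
\end{itemize}
In particular, \eqref{barrier} holds with the gain condition and the offset of \cite[Theorem~1]{Liu}:
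\begin{align}
k_D>2nL\frac{\mu_{m2}^3(v_c^d+\bar v)}{\mu_{m1}^2d_r},\qquad
\theta=\frac{nL\mu_{m1}\mu_{m2}^2(v_c^d+\bar v-d_r)d_r}{\mu_{m1}k_D-2nL\mu_{m2}^2}.\label{original}
\end{align}
\end{theorem}

\begin{IEEEproof}
The first property is contained in Proposition \ref{prop:outer}. For the second, \eqref{gain} gives $k_D-\lambda>\lambda\nu/d_r>0$, and hence $\theta<\frac12\mu_{m1}d_r^2$. Choose
\[
d_w=\min\left\{\tfrac12\Delta_h,\ \tfrac12\mu_{m1}d_r^2-\theta\right\},\qquad \alpha_w(s)=\min\{-\alpha_p(-s),\ as\}.
\]
Then $d_w>0$, and $\alpha_w$ is Lipschitz and of class $\mathcal{K}^e$.

Suppose that $W(x)\le d_w$. Then every $h_i(q)>-\Delta_h$, so $q$ is an interior point of $Q$. (Outside $Q$ the premise of \eqref{barrier} fails, however $\varphi$ is defined there.) Also $V\le\frac12\mu_{m1}d_r^2$, so $|\tilde v|\le d_r$. For $i\le N$, the function $W_i$ is smooth near $x$, and \eqref{outer} gives
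\[
W_i^\circ(x,f)=l_{oi}^T(v^*+\tilde v)\le\alpha_p(h_i)\le-\alpha_w(W_i(x)).
\]
Proposition \ref{prop:inner} gives $W_{N+1}^\circ(x,f)\le-\alpha_w(W_{N+1}(x))$.

By continuity, for $y$ near $x$ and small $\tau$, the maximum defining $W(y+\tau f)$ is attained at an index $i$ with $W_i(x)=W(x)$. For that index, $W(y+\tau f)-W(y)\le W_i(y+\tau f)-W_i(y)$. By \eqref{clarke}, every $\delta\in\partial W(x)$ therefore satisfies
\[
\delta^Tf\le W^\circ(x,f)\le\max_{i:\,W_i(x)=W(x)}W_i^\circ(x,f)\le-\alpha_w(W(x)).
\]

Finally, take $\lambda=2nL\mu_{m2}^2/\mu_{m1}$. Then $\theta$ in \eqref{theta} is the offset in \eqref{original}, and the gain condition in \eqref{original} implies \eqref{gain} because $\mu_{m2}>\mu_{m1}$.
\end{IEEEproof}

\begin{remark}
As in \cite{Liu}, inequality \eqref{barrier} yields safety. Along a closed-loop solution with $W<d_w$, the function $t\mapsto W(x(t))$ is locally Lipschitz, and almost everywhere its derivative is at most $W^\circ(x,f)\le-\alpha_w(W)$. So it cannot increase while $0<W<d_w$. If $W(x(0))\le0$, then $W\le0$ for as long as the solution exists. Consequently $h_i\ge0$ and $|\dot q|\le|v^*|+|\tilde v|\le\bar v$, which is \eqref{safe}.
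\end{remark}

\begin{remark}
With $\lambda=L\mu_{m2}^2/\mu_{m1}$ and the corresponding offset \eqref{theta}, the gain threshold in \eqref{gain} is smaller than that in \eqref{original} by the factor $2n\mu_{m2}/\mu_{m1}$.
\end{remark}

\section{The Control Law Restricted to Nearby Obstacles}\label{sec:refined}

To save computation, \cite{Liu} also considers the QP with the constraints
\begin{align}
l_k^Tv\le c_0\alpha_c(r_k(q,d_f))-d_r,\qquad
r_k(q,d_f)=\min\left\{d_f,\ \min_{i:\,h_i(q)\le d_f}\{h_i(q)+\phi(l_{oi}^T(q)l_k)\}\right\},\label{near}
\end{align}
for $k=1,\ldots,m$, where a minimum over the empty set is $+\infty$. In our notation, the range of $d_f$ prescribed there is
\begin{align}
\alpha_c^{-1}\left(\frac{K_0+d_r}{c_0}\right)<d_f\le\alpha_c^{-1}\left(\frac{\bar K+d_r}{c_0}\right).\label{df}
\end{align}
By \eqref{b2}, this range is nonempty. The following statement contains \cite[Theorem~2]{Liu}.

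\begin{theorem}
Under the hypotheses of Theorem \ref{thm:main}, its conclusions also hold when the constraints in \eqref{QP} are replaced by \eqref{near}, for any $d_f$ satisfying \eqref{df}.
\end{theorem}

\begin{IEEEproof}
Since $\phi\ge0$, the terms omitted from the inner minimum in \eqref{near} exceed $d_f$. Hence $r_k(q,d_f)=\min\{d_f,r(q,l_k)\}$. The QP is therefore exactly \eqref{QP} with $B=c_0\alpha_c(d_f)-d_r$, and \eqref{df} says that $K_0<B\le\bar K$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

We have reproved the two theorems of \cite{Liu} under their original hypotheses, using only the mean value theorem and the three elementary facts (F1)--(F3). The distance condition on the obstacles serves only to make the QP feasible. Once it is feasible, the fixed normals give Lipschitz continuity whether or not the active constraints are independent, and the barrier inequality reduces to one energy estimate.

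\end{document}
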